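# Slight Graded Corruption in Pre-training Makes Prompt Inversion Tractable for Accurate Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) pre-trained on slightly corrupted conditions have been observed to adapt better downstream. We prove that corruption can give a downstream advantage that is exponential and persists with unlimited data. The task is prompt inversion: given an image and black-box access to a frozen DM, find a prompt for it among $N=V^k$ strings of $k$ tokens. A DM trained on clean prompts, even almost perfectly, needs $N^{1-o(1)}$ queries in the worst case.

Suppose instead that a fraction $\eta\le 1/2$ of the prompts is corrupted with *graded* severity, from one token to all $k$. Then, for every data distribution, a Metropolis chain lists a correct prompt in $\mathrm{poly}(k,V,1/\eta)$ queries, provided the excess pre-training loss $\varepsilon$ is $O(\eta/(k\log V))$.

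We also determine the best that any image-independent corruption can achieve. For fixed $V$, fixed failure probability $\delta$ and $\varepsilon=o(\eta k)$, the optimal number of queries is
$$\exp\Big((1+o(1))\sqrt{2\varepsilon\log N/(\eta\delta)}\Big),$$
up to factors polynomial in $k/\eta$. The same law holds for sampling the posterior over prompts when $\eta,\varepsilon\to0$. We also obtain an exponential separation between clean and slightly corrupted pre-training for black-box one-shot personalization.

## 1 Introduction

Conditional diffusion models [2] are pre-trained on web data in which some captions do not match their images. Chen et al. [1] found that adding a little more mismatch improves both the pre-trained model and the models adapted from it. Their theory treats Gaussian mixtures with affine denoisers. The gain in sample quality that it guarantees vanishes as the dataset grows, and it does not address adaptation. This leaves a basic question: with unlimited data, can a slightly corrupted model do anything downstream that a clean model cannot?

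We study this question for *prompt inversion*, the search for a condition under which a frozen model explains a given image. Inversion underlies personalization by textual inversion [3], prompt recovery [4, 5] and generative classification [6, 7]. Clean training says nothing about how a nearly correct prompt should score. A perfect clean model can therefore hide the right prompt among exponentially many equally bad ones.

We show that **slight corruption of graded severity removes this obstacle for every data distribution, once the model fits its training distribution well enough**. Our findings, all for black-box access, are as follows.

- **A few severities are not enough.** Clean training, caption swapping and condition dropout leave a worst-case cost of $N^{1-o(1)}$ queries. Adding a fixed number $m$ of token-wise noise levels still leaves $N^{1/(m+1)-o(1)}$ (Section 3).
- **The optimal cost obeys a square-root law.** For excess loss $\varepsilon=o(\eta k)$, we find the exponent of the best image-independent corruption of rate $\eta$, including its constant. We also separate clean from corrupted pre-training for one-shot personalization (Section 4).
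- **A simple method attains the optimum.** Corrupt with random severity, then run a Metropolis chain on the model's likelihood. The upper bound also covers image-dependent edits, language-model rewriting and Gaussian embedding noise (Section 5).

These results concern adaptation through the condition. They do not explain the ControlNet and T2I-Adapter measurements in [1].

## 2 Preliminary

**Diffusion Models.** An image $X$ takes values in a finite subset of $\mathbb R^d$, and its prompt $Y$ lies in $\mathcal Y=\{1,\dots,V\}^k$, with $V\ge2$. Their joint law is arbitrary. Write $N=V^k$ and $L=\log N$. The model is trained with a condition $C$ in a standard Borel space $\mathcal C\supseteq\mathcal Y$.

Let $Z_s=sX+B_s$, where $B$ is an independent Brownian motion. Then $Z_s/s$ is the image with noise of variance $1/s$. Fix a grid $0=s_0<\dots<s_n$ with steps $\Delta_i=s_{i+1}-s_i$. A DM has denoisers $\hat x_i(z,c)$ and a decoder $\hat p(x\mid z,c)$. It generates increments $\mathcal N(\Delta_i\hat x_i,\Delta_iI)$ and then decodes, which is DDPM [2] with rescaled latents. Its population variational loss [8] is
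$$\mathcal L=\mathbb E\Big[\tfrac12\sum_{i<n}\Delta_i\|X-\hat x_i(Z_{s_i},C)\|^2-\log\hat p(X\mid Z_{s_n},C)\Big].$$

The model also includes a density $\hat\pi$ for the training conditions alone, which carries no information about images. Its **excess loss** is
$$\mathcal L-H(X\mid C)+\mathrm{KL}(\mathrm{law}(C)\,\|\,\hat\pi).\tag{1}$$
Throughout, $\varepsilon>0$ is an upper bound on (1). It does not matter how the model was obtained.

For one noising trajectory $\omega=(X,Z_{s_1},\dots,Z_{s_n})$, the model's likelihood can be computed exactly with $n+1$ network calls:
$$\log\hat p(\omega\mid c)=\log\hat p(X\mid Z_{s_n},c)-\sum_{i<n}\frac{\|Z_{s_{i+1}}-Z_{s_i}-\Delta_i\hat x_i(Z_{s_i},c)\|^2}{2\Delta_i}+\text{const}.\tag{2}$$

**Condition Corruption.** A corruption has *rate* $\eta$ if $\Pr(C\ne Y)\le\eta$. It is *image-independent* if $C$ is produced by a channel applied to $Y$ alone. The channel may depend on the law of $Y$. Our basic example is **suffix corruption**: with probability $\nu_j$, overwrite the last $j$ tokens with uniform ones, where $\nu_0=1-\eta$.

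**Prompt Inversion.** An algorithm receives $X$ and makes $q$ adaptive queries. A query at $c$ reveals $\hat\pi(c)$, together with the denoisers and decoder at $c$ as entire functions. Our algorithms use only $\hat\pi(c)$ and the number (2). We consider two goals.

- **Search with error $\delta$.** Output a list of at most $q$ conditions such that, for every choice of measurable sets $A_x\subseteq\mathcal C$,
$$\Pr(\text{the list misses }A_X)\le\Pr(Y\notin A_X)+\delta.$$
Think of $A_x$ as the acceptable prompts for $x$. If the image determines its prompt, the list contains that prompt with probability at least $1-\delta$.
- **Sampling with error $\delta$.** Output $\hat C$ such that the laws of $(X,\hat C)$ and $(X,Y)$ are within total variation (TV) distance $\delta$.

Sampling implies search with a list of size one. An algorithm must succeed for every data distribution and every model with excess loss at most $\varepsilon$.

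## 3 Understanding Which Corruptions Leave Inversion Hard

Consider uniform prompts, and measure the severity of a corruption by the *residual surprise*
$$S=-\log\Pr(Y\mid C).$$
Clean training has $S=0$, and a condition unrelated to the prompt has $S=L$. We show that inversion is hard whenever the law of $S$ leaves a long interval of $[0,L]$ nearly empty. The cost is exponential in the length of that interval.

Call a channel *token-wise* if it acts independently on the $k$ tokens. Examples are token flips at a fixed rate and Gaussian noise of a fixed scale on per-token embeddings.

**Theorem 1.** *Fix $V\ge2$, $m\ge0$ and $\delta\in(0,1)$, and let $k\to\infty$. Suppose the corruption is a mixture of the identity, a channel that ignores $Y$, and at most $m$ token-wise channels. If $\varepsilon\ge e^{-o(k)}$, then search with error $\delta$ requires $N^{1/(m+1)-o(1)}$ queries.*

*Conversely, for fixed $\eta\in(0,1/2]$ and $\varepsilon=o(k)$, some such corruption of rate $\eta$ allows search with $N^{1/(m+1)+o(1)}$ queries.*

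The proof is in Appendix A.3. The case $m=0$ includes clean training, the caption swaps of [1], and the condition dropout used for classifier-free guidance. Within this family, polynomial cost requires a number of severities that grows with $k$.

## 4 Theoretical Analysis

### 4.1 Inversion Cost: The Best Possible Corruption

Let $q^*(k,\eta,\varepsilon,\delta)$ be the least number of queries that suffices for search with error $\delta$, minimized over all image-independent corruptions of rate $\eta$ and all algorithms.

**Theorem 2.** *Fix $V\ge2$ and $\delta\in(0,1)$. Let $k\to\infty$ with $\eta=\eta_k\in(0,1/2]$ and $\varepsilon=o(\eta k)$. Then*
$$\log q^*=(1+o(1))\sqrt{\frac{2\varepsilon\log N}{\eta\delta}}+O\Big(\log\frac k\eta\Big).$$
*Suffix corruption attains this bound. If also $\eta,\varepsilon\to0$, the same formula holds for sampling.*

The proof is in Appendix A.4. Take any fixed rate, such as $\eta=2.5\%$. Within the range of the theorem, search has polynomial cost exactly when $\varepsilon=O(\log^2k/k)$. A constant excess loss costs $e^{\Theta(\sqrt k)}$ queries. Any excess loss $o(k)$ costs only $N^{o(1)}$, whereas a clean model costs $N^{1-o(1)}$ even with vanishing excess loss.

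The square root has a simple source. A corruption budget of $\eta$ gives the severities in $[0,L]$ an average density of at most $\eta/L$. A model can discard what it should have learned from a window of width $\ell$. Across this window it loses between $0$ and $\ell$ nats per example, for a total of $\eta\ell^2/(2L)$. Doing so on a fraction $\delta$ of the images forces about $e^\ell$ queries and uses $\varepsilon=\delta\eta\ell^2/(2L)$. The theorem says that no other pattern of errors is worse and no other corruption is better.

### 4.2 Personalization: Clean vs. Corrupted Conditions

In one-shot personalization, we see one image of an unknown concept and must generate more. Let $P_y$ be the law of $X$ given $Y=y$. An algorithm outputs a distribution $G$ on images, and its *risk* is $\mathbb E\,\mathrm{TV}(G,P_Y)$. Let $R^*$ be the infimum of the risk over rules that see $X$ and know the data distribution.

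**Theorem 3.**

1. *Let $\eta\in(0,1/2]$ and $\delta\in(0,1)$. Use suffix corruption with $\nu_1=\dots=\nu_k=\eta/k$, and suppose $\varepsilon\le\eta\delta/(2k\log V)$. For every data distribution, $O(Vk^3/(\eta\delta^2))$ queries find a prompt at which the frozen, unguided model has risk at most*
$$2R^*+2\delta+4\eta+3\sqrt\varepsilon.$$
2. *Use clean training, or replace prompts by independent ones at any rate. For every $\varepsilon>0$ and every algorithm with $q<N$ queries, there are a data distribution with $R^*=0$ and a model with excess loss at most $\varepsilon$ on which the risk is at least $1-(q+2)/N$.*

The proof is in Appendix A.4. It also shows that the corruption costs little in ordinary generation. On clean prompts, the average TV error of the unguided model is at most $2\eta+\sqrt{\varepsilon/2}$.

## 5 Inverting Diffusion Models with Graded Corruption

### 5.1 Method

The corruption should connect the true prompt to an unrelated one by a path of small edits. In this section $Y$ may be any random element of $\mathcal C$. Densities are taken with respect to a $\sigma$-finite measure $\lambda$ on $\mathcal C$.

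Let $C_0=Y,C_1,\dots,C_T$ be jointly distributed with $X$. Write $\mu$, $\mu_j$ and $\mu_{ij}$ for the densities of $C$, $C_j$ and $(C_i,C_j)$ given $X$.

**Definition.** For $D\ge2$, a corruption is *$(T,D)$-graded*, with weights $\nu_j>0$, start law $\rho$ and start error $\zeta$, if such a path satisfies the following.

- **(G1)** $\mu\ge\sum_j\nu_j\mu_j$.
- **(G2)** $\mathbb E\,\mathrm{TV}(\mu_T,\rho)\le\zeta$, where $\rho$ does not depend on $X$.
- **(G3)** For all $i<j$ there is a symmetric Markov density $Q_{ij}$ with
$$\mathbb E\,\frac{\mu_{ij}(C_i,C_j)}{Q_{ij}(C_i,C_j)\min\{\mu_i(C_i),\mu_j(C_j)\}}\le2D^{j-i}.$$

Condition (G1) holds if $C=C_J$ for an independent level $J\sim(\nu_j)$. It also allows other corruption to be present. The model is never told the level. Lemma 2 verifies four examples, of which the first three have $\zeta=0$.

- **(a) Suffix corruption** is $(k,V)$-graded.
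- **(b) Arbitrary edits.** Any path that changes at most one token per step, with $C_T$ independent of $X$, is $(T,kV)$-graded. The edits may depend on the image and be unknown to the algorithm. This includes resampling tokens at a rate drawn uniformly from $[0,1]$.
- **(c) Language-model rewriting.** Keep the first $k-j$ tokens and redraw the rest from the law of $Y$ given that prefix. This is $(k,V)$-graded. With $\lambda=\mathrm{law}(Y)$ one may take $\hat\pi\equiv1$.
- **(d) Graded embedding perturbation.** Add $\mathcal N(0,\gamma^2e^{j/d'}I)$ to an embedding in the unit ball of $\mathbb R^{d'}$. For $\gamma,\zeta\in(0,1)$, this is $(T,e)$-graded with $T=\lceil2d'\log(1/(\gamma\zeta))\rceil$. Here the target $C_0$ is the embedding with noise of scale $\gamma$, as in the perturbation method of [1].

**Metropolis inversion.** Given $X$, draw one trajectory $\omega$ and keep it fixed. Put $f(c)=\hat\pi(c)\hat p(\omega\mid c)$. Let $Q=\sum_{i<j}w_{ij}Q_{ij}$, where the weights $w_{ij}\propto(j-i)^{-2}$ sum to one. Start from $c_0\sim\rho$ and repeat:

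1. With probability $1/2$, stay at the current condition $c$.
2. Otherwise draw $c'\sim Q(c,\cdot)$ and move there with probability $\min\{1,f(c')/f(c)\}$. Always move if $f(c)=0$.

Each step costs at most one query.

### 5.2 Guarantee

**Theorem 4.** *Suppose the corruption is $(T,D)$-graded and the excess loss is at most $\varepsilon$. For $\delta\in(0,1)$, put $\nu=\min_j\nu_j$ and*
$$\ell=\max\Big\{\sqrt{\frac{2\varepsilon\log D}{\nu\delta}},\ \frac{\varepsilon}{\delta\min(\nu_0,\nu_T)}\Big\},\qquad\Lambda=\frac{8DT^2(1+2\ell)^3e^\ell}{\nu}.$$
*After $t\ge1$ steps of Metropolis inversion:*

1. *the list $c_0,\dots,c_t$ solves search with error at most $\delta+\zeta+\sqrt{\Lambda/t}$;*
2. *the state $c_t$ solves sampling with error at most $\delta+\zeta+\sqrt{\Lambda/t}+2(1-\nu_0)+\sqrt{2\varepsilon}$.*

The proof is in Appendix A.2. It makes no assumption on the number or separation of the posterior's modes. The learned likelihood may have arbitrarily deep traps, so we cannot rely on a spectral gap. Instead, we use the corruption paths as a flow from $\rho$ to the posterior and jump over the points that the model underestimates.

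## 6 Related Work

**Learning with Noise.** Na et al. [9] treat label noise in DMs as a defect to correct. Chen et al. [1] show that it can help and propose embedding perturbation. Their experiments suggested the question studied here. We know of no earlier theorem relating pre-training corruption to the cost of inversion.

**Inverting Generative Models.** Practical methods optimize embeddings [3] or tokens [4, 5], or score every candidate label [6, 7]. Keles and Hegde [10] prove worst-case hardness for recovering a generator's latent input. We ask how the training distribution changes the cost of recovering the condition.

**Sampling from Approximate Densities.** If the corruption level were announced and the model were exact, suffix corruption would permit token-by-token inversion by the classical reduction from sampling to counting [11]. Sinclair and Jerrum [12] made that reduction robust to multiplicative errors. Rohatgi et al. [13] extend their walk to learned value functions with average-case errors, and Golowich et al. [14] study query complexity in this setting. Qin and Risteski [15] prove rapid mixing for Gaussian mixtures when the noise level is an explicit variable of the chain.

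These are the closest precedents for Theorem 4. In our setting the level is hidden and the data are arbitrary. The only accuracy assumption is one KL bound, which permits unbounded multiplicative errors. To our knowledge, the square-root law and its optimality over all image-independent corruptions are new.

Our proofs use the flow method [16, 17], the decay of Dirichlet energy without mixing (compare [18]), and soft covering through the information spectrum [19].

## 7 Conclusion and Limitation

Slight graded corruption turns black-box prompt inversion from an exponential problem into a polynomial one for sufficiently accurate DMs. The benefit depends on how the severities are spread, and the optimal trade-off with model error follows a square-root law.

There are three main limitations. First, we assume that pre-training reaches small excess loss on the corrupted data. This can be harder than fitting clean data: if images are a one-way permutation of prompts, Theorem 4 itself rules out an efficient model of that accuracy. Corruption moves the work of inversion into pre-training. Second, the lower bounds are worst-case and exclude access to weights or to gradients in the condition. Third, we treat one reference image and report no experiments.

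## References

[1] H. Chen, Y. Han, D. Misra, X. Li, K. Hu, D. Zou, M. Sugiyama, J. Wang, B. Raj. Slight corruption in pre-training data makes better diffusion models. NeurIPS, 2024.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[3] R. Gal et al. An image is worth one word: Personalizing text-to-image generation using textual inversion. arXiv:2208.01618.

[4] Y. Wen et al. Hard prompts made easy. NeurIPS, 2023.

[5] S. Mahajan et al. Prompting hard or hardly prompting: Prompt inversion for text-to-image diffusion models. arXiv:2312.12416.

[6] A. Li et al. Your diffusion model is secretly a zero-shot classifier. ICCV, 2023.

[7] K. Clark, P. Jaini. Text-to-image diffusion models are zero-shot classifiers. NeurIPS, 2023.

[8] D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.

[9] B. Na et al. Label-noise robust diffusion models. arXiv:2402.17517.

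[10] F. D. Keles, C. Hegde. On the fine-grained hardness of inverting generative models. arXiv:2309.05795.

[11] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.

[12] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. Comput., 1989.

[13] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.

[14] N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437.

[15] Y. Qin, A. Risteski. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. arXiv:2306.09332.

[16] P. Diaconis, D. Stroock. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab., 1991.

[17] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. Combin. Probab. Comput., 1992.

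[18] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. FOCS, 2024.

[19] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inform. Theory, 1993.

[20] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inform. Theory, 2010.

# Appendix

## A Derivations and Proofs

### A.1 Preliminaries

Write $p(\cdot\mid c)$ for the law of $X$ given $C=c$. The next lemma collects two standard facts [8, 20].

**Lemma 1.**

1. *The excess loss (1) equals $\mathrm{KL}\big(\mathrm{law}(C,\omega)\,\|\,\hat\pi(c)\hat p(\omega\mid c)\big)$.*
2. *Let $g(\cdot\mid c)$ be image distributions with $\varepsilon_0=\mathbb E\,\mathrm{KL}(p(\cdot\mid C)\|g(\cdot\mid C))<\infty$. There are DMs whose denoisers and decoder at $c$ depend only on $g(\cdot\mid c)$, and whose excess loss tends to $\varepsilon_0$ as the grid is refined.*

*Proof.* Given $C=c$, the trajectory has density $p(x\mid c)$ times that of independent increments $\mathcal N(\Delta_ix,\Delta_iI)$. Subtracting (2) from its logarithm and taking expectations proves part 1.

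For part 2, take $s_n=1$ and $\hat\pi=\mathrm{law}(C)$. Let
$$g_s(x)\propto g(x\mid C)\exp(x\cdot Z_s-s\|x\|^2/2).$$
Use its mean $\hat x_s$ as the denoiser and $g_1$ as the decoder. Itô's formula gives
$$d\log g_s(X)=(X-\hat x_s)\cdot dB_s+\tfrac12\|X-\hat x_s\|^2ds.$$
Hence
$$\tfrac12\int_0^1\mathbb E\|X-\hat x_s\|^2ds-\mathbb E\log g_1(X)=-\mathbb E\log g(X\mid C)=H(X\mid C)+\varepsilon_0.$$
The integrand is bounded and continuous, so the Riemann sums in $\mathcal L$ converge to the integral. ∎

### A.2 Inversion with Graded Conditions

**Lemma 2.** *Examples (a)–(d) are graded with the stated parameters.*

*Proof.* We check (G2) and (G3).

(a), (b). Take $\lambda$ to be counting measure and $\rho=\mathrm{law}(C_T)$. Then $\mu_{ij}(c,c')\le\min\{\mu_i(c),\mu_j(c')\}$, so it suffices to have $Q_{ij}(C_i,C_j)\ge D^{-(j-i)}$. In (a), overwrite from a single uniform string, and let $Q_{ij}$ resample positions $k-j+1,\dots,k-i$ uniformly. In (b), let $Q_{ij}$ resample a uniformly chosen position $j-i$ times.

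(c). Let $\lambda=\rho=\pi=\mathrm{law}(Y)$. Obtain $C_j$ from $C_{j-1}$ by redrawing the last $j$ tokens from $\pi$ given the others. Put
$$Q_{ij}(c,c')=\mathbf 1\{c_{\le k-j}=c'_{\le k-j}\}/\pi(c_{\le k-j}).$$
Then $\mu_{ij}=\mu_iQ_{ij}$ and $\mu_j(c)=\Pr(Y_{\le k-j}=c_{\le k-j}\mid X)/\pi(c_{\le k-j})$. The ratio in (G3) is therefore $\max\{1,\mu_i(C_i)/\mu_j(C_j)\}$. This is at most $1/\pi(Y_{k-j+1},\dots,Y_{k-i}\mid Y_{\le k-j})$, whose mean is at most $V^{j-i}$. Every $C_j$ has law $\pi$, so $\hat\pi\equiv1$ is exact.

(d). Let $v_j=\gamma^2e^{j/d'}$, and let $C_j$ be the embedding plus $W_{v_j}$ for an independent Brownian motion $W$. With $\rho=\mathcal N(0,v_TI)$, the start error is at most $1/(2\sqrt{v_T})\le\zeta$.

Let $Q_{ij}$ be the Gaussian kernel of variance $v_j-v_i$. Again $\mu_{ij}=\mu_iQ_{ij}$, and
$$\mathbb E\Big[\frac{\mu_i(C_i)}{\mu_j(C_j)}\,\Big|\,X\Big]=\iint\frac{\mu_i(c)^2}{\mu_j(c')}Q_{ij}(c,c')\,dc\,dc'.$$
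Since $(a,b)\mapsto a^2/b$ is jointly convex, this is at most its value for a deterministic embedding. That value is
$$\Big(\varrho^{-1}\,\mathbb E\,e^{(g'^2-g^2)/2}\Big)^{d'},$$
where $g,g'$ are standard Gaussians with correlation $\varrho=\sqrt{v_i/v_j}$. The variable $(g'^2-g^2)/2$ is $\sqrt{1-\varrho^2}$ times a product of independent standard Gaussians, so its exponential has mean $1/\varrho$. The value is thus $(v_j/v_i)^{d'}=e^{j-i}$, and the left side of (G3) is at most $1+e^{j-i}$. ∎

The next lemma produces the square root and its constant.

**Lemma 3 (Stepping stones).** *Let $\ell>0$, $\xi_0,\dots,\xi_T\ge0$ and $h_0=\max(\xi_0,\xi_T)$. Suppose*
$$\frac{2\log D}{\ell^2}\sum_{0<j<T}\xi_j+\frac{h_0}\ell\le1.\tag{3}$$
*Then there is a set of indices containing $0$ and $T$ whose consecutive elements $i<j$ satisfy*
$$\max(\xi_i,\xi_j)+(j-i-1)\log D\le\ell.\tag{4}$$

*Proof.* Let $r(h)=\#\{0<j<T:\xi_j>h\}$. By (3), $h_0\le\ell$. If some $h\in[h_0,\ell]$ has $h+r(h)\log D\le\ell$, then the set $\{j:\xi_j\le h\}$ works.

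Otherwise, since $r$ is nonincreasing, $r(h)\log D>\ell-\max(h,h_0)$ for every $h\in[0,\ell]$. Integrating gives
$$\log D\sum_{0<j<T}\xi_j>\frac{\ell^2-h_0^2}2.$$
The left side of (3) then exceeds $1-(h_0/\ell)^2+h_0/\ell\ge1$, a contradiction. ∎

For the rest of this subsection, assume the hypotheses of Theorem 4. Let $\hat\mu\propto f$ be the model's posterior density given $\omega$. The Brownian noise is independent of the data and the corruption. Hence $\mu,\mu_j,\mu_{ij}$ are also the conditional densities given $\omega$. Lemma 1 and the chain rule show that $\hat\mu$ is almost surely well defined and that
$$\mathbb E\,\mathrm{KL}(\mu\|\hat\mu)\le\varepsilon.\tag{5}$$
Only (5) is used in this subsection, so errors in $\log\hat p(\omega\mid c)$ that do not depend on $c$ are harmless. Define
$$\mathcal E_\omega(\varphi)=\iint Q(c,c')\min\{\hat\mu(c),\hat\mu(c')\}\,(\varphi(c)-\varphi(c'))^2\,d\lambda\,d\lambda.$$

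**Lemma 4 (Flow along the corruption).** *For every jointly measurable family $\varphi_\omega:\mathcal C\to[0,1]$,*
$$\mathbb E|\varphi_\omega(C_0)-\varphi_\omega(C_T)|\le\delta+\sqrt{\tfrac e2\,\Lambda\,\mathbb E\,\mathcal E_\omega(\varphi_\omega)}.$$

*Proof.* Let $\xi(c)=(\log(\mu(c)/\hat\mu(c))-1)_+$. Apply $v-1+e^{-v}\ge(v-1)_+$ with $v=\log(\mu/\hat\mu)$ and integrate against $\mu$. This gives $\int\xi\mu\,d\lambda\le\mathrm{KL}(\mu\|\hat\mu)$. By (G1) and (5), the variables $\xi_j=\xi(C_j)$ satisfy $\mathbb E\sum_j\nu_j\xi_j\le\varepsilon$.

With probability at least $1-\delta$ we therefore have $\sum_j\nu_j\xi_j\le\varepsilon/\delta$. On this event, (3) holds by the choice of $\ell$. Choose the lexicographically first index set given by Lemma 3. Let $I_{ij}$ indicate that the event occurs and that $i<j$ are consecutive in this set.

Put
$$R_{ij}=\frac{\mu_{ij}(C_i,C_j)}{w_{ij}Q_{ij}(C_i,C_j)\min\{\hat\mu(C_i),\hat\mu(C_j)\}},$$
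which is almost surely positive and finite. Telescoping and Cauchy–Schwarz give
$$\mathbb E|\varphi_\omega(C_0)-\varphi_\omega(C_T)|\le\delta+\Big(\sum_{i<j}\mathbb E\,I_{ij}R_{ij}\Big)^{1/2}\Big(\sum_{i<j}\mathbb E\frac{(\varphi_\omega(C_i)-\varphi_\omega(C_j))^2}{R_{ij}}\Big)^{1/2}.$$
In the second sum, condition on $\omega$. The density $\mu_{ij}$ cancels, so this sum is at most $\mathbb E\,\mathcal E_\omega(\varphi_\omega)$.

For the first sum, (G1) gives $\hat\mu(C_i)\ge e^{-1-\xi_i}\nu\mu_i(C_i)$, and likewise for $j$. By (4) and (G3),
$$\mathbb E\,I_{ij}R_{ij}\le\frac{e^{1+\ell}D^{1-(j-i)}}{\nu w_{ij}}\cdot2D^{j-i}=\frac{2De^{1+\ell}}{\nu w_{ij}}.$$
Also by (4), $I_{ij}=0$ unless $j-i\le1+2\ell$. Since $1/w_{ij}\le2T(j-i)^2$, the sum of $1/w_{ij}$ over these pairs is at most $2T^2(1+2\ell)^3$. The first sum is thus at most $e\Lambda/2$. ∎

**Proof of Theorem 4.** Fix $\omega$ and let $\mathsf P$ be the Metropolis kernel. It is reversible and lazy, so it is self-adjoint on $L^2(\hat\mu)$ with spectrum in $[0,1]$. Moreover, $\mathcal E_\omega(\varphi)=4\langle\varphi,(I-\mathsf P)\varphi\rangle$.

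For a measurable set $A$, the operator $\mathsf K=\mathbf 1_{A^c}\mathsf P\mathbf 1_{A^c}$ is also self-adjoint with spectrum in $[0,1]$. Let $0\le\psi\le1$ and $\varphi=\mathsf K^t\psi$. Then $\varphi$ vanishes on $A$, and
$$\mathcal E_\omega(\varphi)=4\langle\varphi,(I-\mathsf K)\varphi\rangle\le4\max_{0\le z\le1}(1-z)z^{2t}\le\frac2{et}.$$
Allow $A$ and $\psi$ to depend on $X$. Lemma 4 and (G2) yield
$$\Big|\mathbb E\int\varphi_\omega\,d\rho-\mathbb E\,\varphi_\omega(Y)\Big|\le\delta+\zeta+\sqrt{\Lambda/t}.\tag{6}$$

For search, take $A=A_X$ and $\psi=1$. Then $\mathbb E\int\varphi_\omega\,d\rho$ is the probability that $c_0,\dots,c_t$ all miss $A_X$. Also $\mathbb E\,\varphi_\omega(Y)\le\Pr(Y\notin A_X)$. This proves part 1.

For sampling, take $A=\varnothing$ and an arbitrary $\psi=\psi(X,\cdot)$. Then $\mathbb E\int\varphi_\omega\,d\rho=\mathbb E\,\psi(X,c_t)$. Stationarity gives $\int\varphi_\omega\hat\mu\,d\lambda=\int\psi\hat\mu\,d\lambda$, so
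$$|\mathbb E\,\varphi_\omega(Y)-\mathbb E\,\psi(X,Y)|\le2\,\mathbb E\,\mathrm{TV}(\mu_0,\hat\mu)\le2(1-\nu_0)+\sqrt{2\varepsilon}.$$
The last step uses $\mu\ge\nu_0\mu_0$, (5) and Pinsker's inequality. Adding (6) proves part 2. ∎

### A.3 Hard Instances for an Arbitrary Corruption

Let $Y$ be uniform and fix any image-independent corruption. For $u\ge0$ and $\ell>0$ with $u+\ell\le L$, define
$$\Gamma(u,\ell)=\mathbb E\big[\mathbf 1\{S>u\}\log(1+e^{u+\ell-S})\big].$$
This bounds the cost of discarding the severities in $(u,u+\ell)$, in the following sense.

**Lemma 5 (A gap forces many queries).** *Let $a,\beta\in(0,1]$ and $b\in(0,1)$. For every search algorithm with $1\le q\le b^2\beta e^\ell/16$ queries, there are a data distribution with uniform prompts and a model with excess loss at most*
$$a(1+b)\big(\Gamma(u,\ell)+\beta(L+1)\big)$$
*on which the error is at least $a(1-b)$.*

*Proof.* **Construction.** Let $M=\lfloor\beta e^{u+\ell}\rfloor$, so that $\beta e^{u+\ell}/2\le M\le N$. The images are $0,1,\dots,M$. Choose $F:\mathcal Y\to\{1,\dots,M\}$ with independent uniform values. Set $X=F(Y)$ with probability $a$, and $X=0$ otherwise.

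For each $c$, define
$$H_c=\{y:\Pr(y\mid c)\ge e^{-u}\},\qquad\tau_c=\sum_{y\notin H_c}\Pr(y\mid c).$$
Neither depends on $F$, and $|H_c|\le e^u$. Put $g_F(0\mid c)=1-a$ and, for $x\ne0$,
$$g_F(x\mid c)=a\Big(\sum_{y\in H_c}\Pr(y\mid c)\mathbf 1\{F(y)=x\}+\frac{\tau_c}M\Big).$$
The true conditional law is $p_F(x\mid c)=a\sum_y\Pr(y\mid c)\mathbf 1\{F(y)=x\}$ for $x\ne0$.

**Loss.** Let $\varepsilon_F=\mathbb E_C\,\mathrm{KL}(p_F(\cdot\mid C)\|g_F(\cdot\mid C))$. Condition on $Y$, $C$ and the values of $F$ on $H_C\cup\{Y\}$. This determines $g_F(F(Y)\mid C)$, which is at least $a\tau_C/M$. The conditional mean of $p_F(F(Y)\mid C)$ is at most
$$g_F(F(Y)\mid C)+a\mathbf 1\{S>u\}e^{-S}.$$
By Jensen's inequality,
$$\mathbb E_F\,\varepsilon_F\le a\,\mathbb E\big[\mathbf 1\{S>u\}\log(1+Me^{-S}/\tau_C)\big].$$

The event $\tau_C\ge\beta$ contributes at most $a\Gamma(u,\ell)$. The event $\{S>u,\ \tau_C<\beta\}$ has probability $\mathbb E[\tau_C\mathbf 1\{\tau_C<\beta\}]\le\beta$. On it $e^{-S}\le\tau_C$, so the logarithm is at most $\log(1+N)$. Therefore
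$$\mathbb E_F\,\varepsilon_F\le\bar\varepsilon:=a\big(\Gamma(u,\ell)+\beta\log(1+N)\big).$$

Realize each $g_F$ by a DM using Lemma 1. There are finitely many $F$, and $\log(1+N)<L+1$. We may thus fix one grid for all $F$ such that $\varepsilon_F\le(1+b)\bar\varepsilon$ implies the stated bound on the excess loss.

**Queries.** The answer at $c$ is determined by $F$ on $H_c$. Reveal these values at each query, and finally reveal $F$ at the prompts in the output list. At most $2qe^u$ entries are revealed.

Given $X=x\ne0$, the entries of $F$ are exchangeable. Each equals $x$ with probability at most $1/N+1/M\le2/M$. Adaptively chosen distinct entries of an exchangeable vector have the same joint law as fixed distinct entries.

Let $\kappa_F$ be the probability, given $F$ and $X\ne0$, that the list meets $F^{-1}(X)$. A union bound gives
$$\mathbb E_F\,\kappa_F\le\frac{4qe^u}M\le\frac{8q}{\beta e^\ell}\le\frac{b^2}2.$$

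**Choice of instance.** By Markov's inequality,
$$\Pr(\kappa_F>b)\le\frac b2,\qquad\Pr(\varepsilon_F>(1+b)\bar\varepsilon)\le\frac1{1+b}.$$
These sum to less than one, so some $F$ avoids both events. Take $A_0=\mathcal C$ and $A_x=F^{-1}(x)$ for $x\ne0$. Then $Y\in A_X$ always, while the list misses $A_X$ with probability at least $a(1-b)$. ∎

**Proof of Theorem 1.** Take uniform prompts and fix a small $b\in(0,1-\delta)$. Let $J$ be the mixture component and $S'=-\log\Pr(Y\mid C,J)$. Bayes' rule gives
$$S-S'=\log\Pr(J\mid Y,C)-\log\Pr(J\mid C).$$
Each probability on the right is below $e^{-bk}$ with probability at most $(m+2)e^{-bk}$. Outside these events, $|S-S'|\le bk$.

For the identity, $S'=0$. For the channel that ignores $Y$, $S'=L$. For a token-wise channel, $S'$ is a sum of $k$ independent nonnegative terms, and the exponential of each has mean at most $V$. Let $\sigma_J=\mathbb E[S'\mid J]\in[0,L]$. Bernstein's inequality now gives
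$$\Pr(|S-\sigma_J|>2bk)\le e^{-\Omega(k)}.$$

Among $0$, $L$ and the at most $m$ other values of $\sigma_J$, two consecutive ones $\sigma<\sigma'$ differ by at least $L/(m+1)$. Set $u=\sigma+2bk$ and $u+\ell=\sigma'-3bk$. Outside the exceptional event, either $S\le u$ or $S\ge u+\ell+bk$. Hence
$$\Gamma(u,\ell)\le e^{-bk}+(L+1)e^{-\Omega(k)}.$$

Apply Lemma 5 with $a=1$ and $\beta=e^{-bk}$. The excess loss is $e^{-\Omega(k)}\le\varepsilon$ for large $k$, and the error exceeds $\delta$. So success requires $\log q\ge L/(m+1)-6bk-O(1)$. Let $b\to0$.

For the converse, overwrite the suffix in $m+1$ nearly equal blocks, giving each nonzero level weight $\eta/(m+1)$. This corruption has the required form. As in Lemma 2(a), it is $(m+1,V^{\lceil k/(m+1)\rceil})$-graded. Theorem 4, applied with $\delta/2$, has $\ell=o(k)$ and $\Lambda=N^{1/(m+1)+o(1)}$. ∎

### A.4 Optimal Cost and Personalization

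**Proof of Theorem 2.** Put $\ell_*=\sqrt{2\varepsilon L/(\eta\delta)}$. The assumption $\varepsilon=o(\eta k)$ says that $\ell_*=o(L)$.

**Upper bound.** Fix $b\in(0,1)$. Use suffix corruption with $\nu_k=b\eta$ and $\nu_j=(1-b)\eta/(k-1)$ for $0<j<k$. Apply Theorem 4 with $(1-b)\delta$ in place of $\delta$.

For large $k$, the first term in its definition of $\ell$ is at most $\ell_*/(1-b)$. The second is $O(\ell_*^2/L)=o(\ell_*)$. Thus
$$\Lambda=O\big(k^6\eta^{-1}e^{\ell_*/(1-b)}\big).$$
Take $t=\lceil4\Lambda/(b\delta)^2\rceil$. The search error is at most $(1-b/2)\delta$. If $\eta,\varepsilon\to0$, the sampling error is also at most $\delta$ for large $k$. Since $b$ is arbitrary, the upper bound follows.

**Lower bound.** It suffices to treat search. If $\ell_*\le\log k$, the error term absorbs the claim. So assume $\ell_*>\log k$, which implies $\varepsilon=\Omega(\eta/k)$.

Fix $\theta\in(0,1)$ and set $\ell=\theta\ell_*$. Choose $b\in(0,1/2)$ so small that
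$$a:=\frac\delta{1-2b}\le1,\qquad\frac{\theta^2(1+b)}{(1-b)(1-2b)}<1.\tag{7}$$

Take uniform prompts and any image-independent corruption of rate $\eta$. Let $u_0=\log(1/b)$. On the event $\Pr(Y=C\mid C)<b$, we have $\Pr(Y=C\mid C)\le\frac b{1-b}\Pr(Y\ne C\mid C)$. Splitting according to whether $Y=C$ gives
$$\Pr(S>u_0)\le\eta+\frac{b\eta}{1-b}=\frac\eta{1-b}.$$

For each value of $S$,
$$\int_{u<S}\log(1+e^{u+\ell-S})\,du=\int_{-\infty}^\ell\log(1+e^v)\,dv\le\frac{\ell^2}2+2.$$
Averaging over $u\in[u_0,L-\ell]$ therefore yields some $u$ with
$$\Gamma(u,\ell)\le\frac\eta{1-b}\cdot\frac{\ell^2/2+2}{L-\ell-u_0}=(1+o(1))\frac{\theta^2\varepsilon}{(1-b)\delta}.$$

Apply Lemma 5 with $\beta=\eta/k^3$, so that $\beta(L+1)=o(\varepsilon)$. By (7), its model has excess loss below $\varepsilon$ for large $k$, and its error is at least $a(1-b)>\delta$. Hence
$$q^*\ge\frac{b^2\eta}{16k^3}\,e^{\theta\ell_*}.$$
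Let $\theta\to1$. ∎

**Proof of Theorem 3.** **Corrupted conditions.** Let $\hat P_c$ be the model's image distribution at $c$. Compare the following laws of a condition and an image, in order:
$$\mathrm{law}(Y)\otimes\hat P,\qquad\mathrm{law}(C)\otimes\hat P,\qquad\mathrm{law}(C,X),\qquad\mathrm{law}(Y,X).$$
Their successive TV distances are at most $\eta$, $\sqrt{\varepsilon/2}$ and $\eta$. The middle bound follows from Lemma 1, data processing and Pinsker's inequality. Thus
$$\mathbb E\,\mathrm{TV}(\hat P_Y,P_Y)\le2\eta+\sqrt{\varepsilon/2}.\tag{8}$$

In Theorem 4 we have $\ell\le1$ and $\Lambda\le600Vk^3/\eta$. After $t=\lceil\Lambda/\delta^2\rceil$ steps, $c_t$ has sampling error at most $2\delta+2\eta+\sqrt{2\varepsilon}$.

Let $Y'$ be a conditionally independent copy of $Y$ given $X$. The state $c_t$ is also independent of $Y$ given $X$. Hence the risk of $\hat P_{c_t}$ exceeds $\mathbb E\,\mathrm{TV}(\hat P_{Y'},P_Y)$ by at most the sampling error.

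For any rule $G(X)$, the triangle inequality gives $\mathbb E\,\mathrm{TV}(P_{Y'},P_Y)\le2\,\mathbb E\,\mathrm{TV}(G(X),P_Y)$. So the left side is at most $2R^*$. Combining these bounds with (8) proves part 1.

**Clean conditions.** Let $Y$ be uniform, and let $F_1,\dots,F_N$ be independent uniform permutations of $\mathcal Y$. Put $X=(I,F_I(Y))$, with $I$ uniform on $\{1,\dots,N\}$ and independent. Given the permutations, $X$ determines $Y$, so $R^*=0$.

The image marginal is uniform for every choice of permutations. The exact conditional law at $c$ is $P_c$, or a known mixture of $P_c$ with this marginal. Realize it by Lemma 1 with excess loss at most $\varepsilon$, on one grid for all choices of permutations. A query at $c$ then reveals at most $(F_i(c))_{i\le N}$.

We may assume that the algorithm queries exactly $q$ distinct prompts. It queries $Y$ with probability $q/N$. Given that it does not, and given its transcript, each $F_i(Y)$ with $i\ne I$ is uniform over $N-q$ values. The expected mass that its output $G$ puts on the images $(i,F_i(Y))$ with $i\ne I$ is then at most $1/(N-q)$. The remaining image $X$ has $P_Y$-mass $1/N$. Therefore
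$$\mathbb E\sum_x\min\{G(x),P_Y(x)\}\le\frac qN+\Big(1-\frac qN\Big)\Big(\frac1{N-q}+\frac1N\Big)\le\frac{q+2}N.$$
Some fixed choice of permutations thus gives risk at least $1-(q+2)/N$. ∎
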